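# Causal survival embeddings: an elementary proof of the convergence rate under censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

García-Meixide and Matabuena (2023) estimate counterfactual survival distributions by kernel ridge regression with Kaplan–Meier weights. Their main theorem bounds the stochastic error by $O_p(n^{-1/2}\varepsilon_n^{-1})$, where $\varepsilon_n$ is the regularization constant. Because the weights are dependent, their proof passes through weak convergence of empirical processes and a Hilbert-valued functional delta method. We give a short, self-contained proof based on one symmetry: at each censoring, all subjects at risk are equally likely to be the one censored. The argument is non-asymptotic, allows ties and does not truncate the time axis. When the probability of remaining uncensored is bounded below, the same proof gives the faster rate $O_p((n\varepsilon_n)^{-1/2})$.

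## 1 Introduction

Two arms of an observational study may differ in survival because of the treatment or because of their covariates. To separate these effects, one estimates the survival distribution that the control arm would have if its covariates were distributed as in the treated arm. Muandet et al. (2021) represent such counterfactual distributions in a reproducing kernel Hilbert space (RKHS). García-Meixide and Matabuena (2023), henceforth GM, extend the construction to right-censored outcomes and call the result a *causal survival embedding*.

The main result of GM, their Theorem 3, is a rate for the stochastic error of the estimator. The difficulty is that each Kaplan–Meier weight depends on the other observations. GM address it by combining weak convergence of the Kaplan–Meier process, Donsker's theorem, Hadamard differentiability of an RKHS-valued integral and the functional delta method. They then pass to covariance operators in Hilbert–Schmidt norm and apply operator bounds from the uncensored theory.

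Our starting point is that the dependence has a favourable sign. After a change in at most one coordinate, the weights have a constant sum and, given the true survival times, mean one and non-positive correlations. A weighted average is then controlled by the variances of the individual weights, as if they were independent, at the cost of a factor two.

### 1.1 Our results and contributions

- We prove the theorem of GM (Theorem 1) using only the Cauchy–Schwarz inequality and finitely many conditional expectations. No result on Kaplan–Meier estimators, empirical processes or covariance operators is quoted in the proof.
- Censoring enters through a single mean-square inequality (Lemma 2). It holds for every sample size and for arbitrary survival and censoring distributions.
- We need no assumption on the estimated censoring distribution, and only a moment condition on the true one. Under the uniform lower bound used in the proof of GM, the factor $\varepsilon_n^{-1}$ improves to $\varepsilon_n^{-1/2}$.

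### 1.2 Other related work

Several ingredients are classical. The description of the weights by redistribution to the right is due to Efron (1967). Mauro (1985) proved combinatorially that Kaplan–Meier integrals of non-negative functions have no upward bias, which is the closest precedent for the first-moment part of Lemma 1. Writing a censoring-weighted average as a full-data average plus a martingale driven by the censoring goes back to Robins and Rotnitzky (1992); see also Bang and Tsiatis (2000).

On the kernel side, we keep the three-term decomposition that GM take from Fukumizu, Song and Gretton (2013). Evaluating the sampling error at the population ridge solution is a standard device (Smale and Zhou, 2007; Caponnetto and De Vito, 2007). That solution is viewed as a regularized density ratio in Kanamori, Suzuki and Sugiyama (2012).

A familiar shortcut for censored data is to replace the estimated weights by the true ones, using a uniform bound on the Kaplan–Meier error. Goldberg (2019) obtains concentration inequalities in this way. That route requires a positive probability of being at risk at the upper endpoint of the survival distribution. It therefore excludes continuous survival times, which the theorem of GM allows. Limit theorems on the whole support take considerably more work (Gill, 1983; Stute, 1996; Akritas, 2000; Fernández and Rivera, 2020). We avoid them by means of the two second-moment bounds of Lemma 1, which we have not seen elsewhere.

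### 1.3 Organisation of the paper

Sections 2, 3 and 4 define the data, the target and the weights. Section 5 contains the theorem and its complete proof, and Section 6 is a brief discussion. The appendices prove two corollaries and give an example concerning the positivity assumption. The proof of the theorem uses neither appendix.

## 2 Preliminaries

Let $X\in\mathcal X$ be the covariates of a subject in the control arm, $T\in(0,\infty)$ the survival time and $C$ the censoring time. We observe $X$ together with

$$T^*=\min\{T,C\},\qquad \Delta=1(T\le C).$$

Put $G(t)=\Pr(C\ge t)$. The covariate distributions of the control and treated arms are $F_{X^0}$ and $F_{X^1}$, and $\|\cdot\|_2$ is the norm of $L_2(F_{X^0})$. The data consist of $n$ control observations $(T_i^*,\Delta_i,X_i)$ and $m$ treated covariate vectors $X_j^1$.

## 3 Population elements

Let $k$ and $l$ be kernels on $\mathcal X$ and $(0,\infty)$, with RKHSs $\mathcal G$ and $\mathcal H$. As usual, all maps are measurable and all Hilbert spaces are separable. For a Hilbert-valued function $\phi$ we write $P\phi=\mathbb E\,\phi(X,T)$.

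**Definition 1** (Counterfactual mean embedding, Muandet et al., 2021).

$$\mu_{T\langle0|1\rangle}=\int \mathbb E[l(\cdot,T)\mid X=x]\,dF_{X^1}(x)\in\mathcal H .$$

We also need the embedding of the treated covariates, $\mu_{X^1}=\int k(\cdot,x)\,dF_{X^1}(x)\in\mathcal G$.

## 4 Empirical estimates of causal survival embeddings

Let the control subjects *leave* one at a time, in increasing order of $T_i^*$. At a tie, the uncensored subjects leave first, in order of index. Tied censoring times are ordered by independent uniform labels attached to them. A subject who has not yet left is *at risk*, and $r_j$ is the number at risk just before $j$ leaves. The reverse Kaplan–Meier estimator and the weights are

$$\widehat G(t)=\prod_{j:\ \Delta_j=0,\ T_j^*<t}\Big(1-\frac1{r_j}\Big),\qquad W_i=\frac{\Delta_i}{\widehat G(T_i^*)} .\tag{1}$$

They do not depend on the labels. GM identify $\Pr(\Delta=1\mid T=t)$ with $\Pr(C>t)$, so in their setting survival and censoring times do not tie, and the left- and right-continuous versions of $\widehat G$ give the same weights. We estimate $P\phi$ and $\mu_{X^1}$ by

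$$\widehat P\phi=\frac1n\sum_{i=1}^nW_i\,\phi(X_i,T_i^*),\qquad \widehat\mu_{X^1}=\frac1m\sum_{j=1}^m k(\cdot,X_j^1).$$

**Definition 2** (Redistribution to the right, Efron, 1967). Give each subject weight $1$ and run through the first $n-1$ exits. An uncensored subject keeps its weight on leaving. A censored subject gives away its weight, in equal parts, to those still at risk. Let $V_1,\dots,V_n$ be the final weights.

The subjects at risk always have equal weights. A censoring among $r$ of them therefore multiplies the weights of the other $r-1$ by $r/(r-1)$. Comparing with (1), we get $W_i=V_i$ for all $i$, with one exception: if the last subject is censored, its $W_i$ is $0$. Since redistribution preserves the total weight,

$$\sum_iW_i\le\sum_iV_i=n.\tag{2}$$

## 5 Asymptotics of causal survival embeddings

### 5.1 Population and empirical covariance operators

For $u\in\mathcal G$, define

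$$\mathcal C_{XX}u=P[u(x)k(\cdot,x)],\qquad \mathcal C_{TX}u=P[u(x)l(\cdot,t)].$$

Define $\widehat{\mathcal C}_{XX}$ and $\widehat{\mathcal C}_{TX}$ in the same way, with $\widehat P$ in place of $P$. The operators $\mathcal C_{XX}$ and $\widehat{\mathcal C}_{XX}$ are self-adjoint and positive, with quadratic forms $Pu^2$ and $\widehat Pu^2$. The estimator of GM, in the form in which it appears in their theorem, is

$$\widehat\mu_{T\langle0|1\rangle}=\widehat{\mathcal C}_{TX}(\widehat{\mathcal C}_{XX}+\varepsilon_nI)^{-1}\widehat\mu_{X^1}.$$

### 5.2 Assumptions

We keep the numbering of GM.

i.) For some $\kappa<\infty$, $k(x,x)\le\kappa^2$ and $l(t,t)\le\kappa^2$ for all $x$ and $t$.

ii.) $\mathcal G$ is dense in $L_2(F_{X^0})$. This is needed only for consistency.

iii.) $F_{X^1}$ has a density $g\in L_2(F_{X^0})$ with respect to $F_{X^0}$.

iv.) Each of the two samples is i.i.d., and $n=O(m)$. The last condition is implicit in GM, who use the rate $n^{-1/2}$ for $\widehat\mu_{X^1}$.

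v.) In the control arm, $C$ is independent of $T$, and $\Delta$ is independent of $X$ given $T$.

vi.) $J:=\mathbb E[1/G(T)]<\infty$.

GM state their sixth assumption as finiteness of $1/G^2$ and $1/\widehat G^2$. They use it for square integrability and, when differentiating $G\mapsto1/G$, as a positive lower bound. Either reading implies vi.), because $J=\mathbb E[\Delta/G(T^*)^2]$ when $G(T)>0$. Appendix 2 shows that the theorem would be false if the assumption meant only pointwise finiteness.

### 5.3 Consistency and convergence rate

**Theorem 1** (Convergence rate of the stochastic error). *Assume i.) and iii.)–vi.). For every sequence $\varepsilon_n>0$,*

$$D_n:=\Big\|\widehat{\mathcal C}_{TX}(\widehat{\mathcal C}_{XX}+\varepsilon_nI)^{-1}\widehat\mu_{X^1}-\mathcal C_{TX}(\mathcal C_{XX}+\varepsilon_nI)^{-1}\mu_{X^1}\Big\|_{\mathcal H}=O_p\big(n^{-1/2}\varepsilon_n^{-1}\big).$$

*If $G(T)\ge\gamma$ almost surely for some $\gamma>0$, then also $D_n=O_p((n\varepsilon_n)^{-1/2})$. Both rates hold for $\mathbb ED_n$ as well.*

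*Proof.* Write $\varepsilon=\varepsilon_n$ and

$$f=(\mathcal C_{XX}+\varepsilon I)^{-1}\mu_{X^1},\qquad R=\widehat{\mathcal C}_{TX}(\widehat{\mathcal C}_{XX}+\varepsilon I)^{-1}.$$

Since $\mu_{X^1}=(\widehat{\mathcal C}_{XX}+\varepsilon I)f-(\widehat{\mathcal C}_{XX}-\mathcal C_{XX})f$, the vector to be bounded is

$$R\widehat\mu_{X^1}-\mathcal C_{TX}f=\underbrace{R(\widehat\mu_{X^1}-\mu_{X^1})}_{(A)}+\underbrace{(\widehat{\mathcal C}_{TX}-\mathcal C_{TX})f}_{(B)}-\underbrace{R(\widehat{\mathcal C}_{XX}-\mathcal C_{XX})f}_{(C)}.\tag{3}$$

By (2) and Cauchy–Schwarz, every $u\in\mathcal G$ satisfies

$$\|\widehat{\mathcal C}_{TX}u\|_{\mathcal H}^2\le\kappa^2(\widehat P|u|)^2\le\kappa^2\langle u,\widehat{\mathcal C}_{XX}u\rangle_{\mathcal G}\le\frac{\kappa^2}{\varepsilon}\|(\widehat{\mathcal C}_{XX}+\varepsilon I)u\|_{\mathcal G}^2,$$

where the last step follows by expanding the square. By the definition of $f$ and iii.),

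$$\|f\|_2^2+\varepsilon\|f\|_{\mathcal G}^2=\langle f,\mu_{X^1}\rangle_{\mathcal G}=\int fg\,dF_{X^0}\le\|f\|_2\|g\|_2 .$$

These two displays give

$$\|R\|\le\kappa\varepsilon^{-1/2},\qquad\|f\|_2\le\|g\|_2,\qquad\|f\|_{\mathcal G}\le\varepsilon^{-1/2}\|g\|_2.\tag{4}$$

As $f$ is not random, (B) and (C) now require only a bound on $\widehat P\phi-P\phi$ for a fixed function $\phi$. The next two lemmas provide it.

**Lemma 1.** *Fix $T_1,\dots,T_n$, and let $C_1,\dots,C_n$ be independent copies of $C$. Then*

$$\mathbb EV_i=1,\qquad \mathbb EV_iV_j\le1\quad(i\ne j),\qquad G(T_i)\,\mathbb EV_i^2\le2 .$$

*Proof.* By the *past* we mean the ordered list of the subjects who have left so far, with their indicators $\Delta$. We use the following symmetry.

> Given the past, and given that the next exit is a censoring, the subject who leaves is uniformly distributed among those at risk.

Indeed, the conditioning event involves the censoring times of the subjects at risk only through the earliest of them, which must come after the previous exits and before the survival times of all subjects at risk. The event is therefore invariant under permutations of these i.i.d. censoring times, each carrying its label.

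Let $v_i$ be the current weight of subject $i$ in Definition 2, and let $r\ge2$ be the current number at risk. Weights change only at a censoring, and only for subjects at risk. By the symmetry, a censoring multiplies one such weight, or the product of two of them, by a factor whose conditional mean is respectively

$$\frac{r-1}{r}\cdot\frac r{r-1}=1\qquad\text{or}\qquad\frac{r-2}{r}\Big(\frac r{r-1}\Big)^2\le1 .$$

So $v_i$ is a martingale and $v_iv_j$ is a supermartingale, both starting at $1$. This proves the first two claims.

For the third, add a *spectator* with survival time $\infty$ and an independent censoring time $C_0$ distributed as $C$. The spectator takes no part in the redistribution and is not counted in $r$. The symmetry holds equally for the exits of the enlarged sample. Along these exits, follow

$$M=v_i^2\,\frac r{r+1}\,1(\text{the spectator is at risk}),$$

and stop as soon as $i$ has left or $r=1$.

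An uncensored exit cannot increase $M$, and once the spectator has left, $M$ stays at $0$. While the spectator is at risk, a censoring removes $i$ or the spectator with probability $2/(r+1)$, and then $M$ becomes $0$. With the remaining probability $(r-1)/(r+1)$, it multiplies $M$ by

$$\Big(\frac r{r-1}\Big)^2\cdot\frac{(r-1)/r}{r/(r+1)}=\frac{r+1}{r-1}.$$

Hence $M$ is a supermartingale, and its final value has mean at most $1$. When we stop, $v_i=V_i$ and $r\ge1$, and the spectator is still at risk if $C_0\ge T_i$. The final value is thus at least $\frac12V_i^2\,1(C_0\ge T_i)$. Since $C_0$ is independent of $V_i$, the third claim follows. $\square$

**Lemma 2.** *Let the control sample be i.i.d. and satisfy v.), with $G(T)>0$ almost surely. If $\phi$ takes values in a Hilbert space and $\sigma^2=\mathbb E[\|\phi(X,T)\|^2/G(T)]$ is finite, then*

$$\big(\mathbb E\|\widehat P\phi-P\phi\|^2\big)^{1/2}\le\frac{5\sigma}{\sqrt n}.$$

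*Proof.* The statistic $\widehat P\phi$ does not use the covariates of censored subjects. Its law is therefore determined by the law of $(T^*,\Delta)$ and by the measure

$$\Pr(\Delta=1,\,X\in dx,\,T\in dt)=G(t)\Pr(X\in dx,\,T\in dt).$$

By v.), both are the same as when $C$ is independent of the pair $(X,T)$, so we may assume this independence.

Put $\phi_i=\phi(X_i,T_i)$. Since $W_i=0$ unless $T_i^*=T_i$,

$$n(\widehat P\phi-P\phi)=\sum_i(\phi_i-P\phi)+\sum_i(W_i-V_i)\phi_i+\sum_i(V_i-1)\phi_i .$$

The first sum has independent centred terms, so its mean square is at most $n\sigma^2$.

For the other two, apply Lemma 1 conditionally on all the $(X_i,T_i)$. The second sum has at most one non-zero term, so its squared norm is at most $\sum_iV_i^2\|\phi_i\|^2$. This has mean at most $2n\sigma^2$.

For the third, let $c_{ij}$ be the conditional covariance of $V_i$ and $V_j$. Lemma 1 gives $c_{ij}\le0$ for $i\ne j$, and (2) gives $\sum_jc_{ij}=0$. Hence $\sum_j|c_{ij}|=2c_{ii}\le4/G(T_i)$. The conditional mean square of the third sum is

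$$\sum_{i,j}c_{ij}\langle\phi_i,\phi_j\rangle\le\sum_{i,j}|c_{ij}|\,\frac{\|\phi_i\|^2+\|\phi_j\|^2}2\le4\sum_i\frac{\|\phi_i\|^2}{G(T_i)},$$

and the right side has mean $4n\sigma^2$. The triangle inequality and $1+\sqrt2+2<5$ finish the proof. $\square$

We return to (3). Since $\widehat\mu_{X^1}$ is an i.i.d. average, $\mathbb E\|\widehat\mu_{X^1}-\mu_{X^1}\|_{\mathcal G}^2\le\kappa^2/m$. Apply Lemma 2 to $f(x)l(\cdot,t)$ for (B) and to $f(x)k(\cdot,x)$ for (C). Together with the bound on $\|R\|$ in (4), this gives

$$\mathbb ED_n\le\frac{\kappa^2}{\sqrt{m\varepsilon}}+\frac{5\kappa s}{\sqrt n}\Big(1+\frac\kappa{\sqrt\varepsilon}\Big),\qquad\text{where } s^2=\mathbb E\,\frac{f(X)^2}{G(T)} .$$

By (4) and $|f(x)|\le\kappa\|f\|_{\mathcal G}$,

$$s\le\kappa\sqrt J\,\|f\|_{\mathcal G}\le\kappa\sqrt{J/\varepsilon}\,\|g\|_2 .$$

If $G(T)\ge\gamma$, then (4) also gives $s\le\|g\|_2/\sqrt\gamma$. This proves both rates for $\mathbb ED_n$ when $\varepsilon\le1$.

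When $\varepsilon>1$, use the trivial bounds $\|R\|\le\kappa^2/\varepsilon$ and $\|f\|_{\mathcal G}\le\kappa/\varepsilon$ in place of (4). Each term of (3) then has expected norm $O(n^{-1/2}\varepsilon^{-1})$, which implies both rates. Markov's inequality gives the statements in probability. $\blacksquare$

As in GM, the theorem combines with the deterministic approximation error

$$a(\varepsilon)=\|\mathcal C_{TX}(\mathcal C_{XX}+\varepsilon I)^{-1}\mu_{X^1}-\mu_{T\langle0|1\rangle}\|_{\mathcal H}.$$

**Corollary 1** (Consistency). *Assume i.)–vi.). If $\varepsilon_n\to0$ and $n^{1/2}\varepsilon_n\to\infty$, then $\|\widehat\mu_{T\langle0|1\rangle}-\mu_{T\langle0|1\rangle}\|_{\mathcal H}\to0$ in probability. If $G(T)\ge\gamma>0$ almost surely, it suffices that $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$.*

**Corollary 2** (Convergence rate). *Assume i.), iii.)–v.) and $G(T)\ge\gamma>0$ almost surely. Suppose that $a(\varepsilon)=O(\varepsilon^{b/2})$ as $\varepsilon\to0$, for some $b>0$. Then the choice $\varepsilon_n=n^{-1/(1+b)}$ gives*

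$$\|\widehat\mu_{T\langle0|1\rangle}-\mu_{T\langle0|1\rangle}\|_{\mathcal H}=O_p\big(n^{-b/(2+2b)}\big).$$

Both corollaries are proved in Appendix 1. GM use this approximation bound with $b=\alpha+\beta$, where $\alpha$ and $\beta$ are the smoothness parameters of Muandet et al. (2021). Their exponent is $b/(2+2\beta+2\max\{\alpha,1-\alpha\})$. Corollary 2 matches it for $\alpha\ge1/2$ and improves on it for $\alpha<1/2$.

## 6 Discussion

The proof never shows that $\widehat G$ is close to $G$. Such a comparison is delicate near the largest observations, where few subjects are at risk. We compare the weighted average with the average that would have been observed without censoring. The symmetry behind this comparison is exact however small the risk set is, so the right tail needs no separate treatment.

The symmetry does rely on a censoring distribution common to all control subjects, which is what assumption v.) provides. Weights fitted by a regression of the censoring time on the covariates are outside the scope of this argument, as they are outside that of the theorem of GM.

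## Appendix 1: proofs of auxiliary results

**Proof of Corollary 1.** The total error is at most $D_n+a(\varepsilon_n)$, so by Theorem 1 it suffices to show that $a(\varepsilon)\to0$. By iii.), $\mu_{T\langle0|1\rangle}=P[g(x)l(\cdot,t)]$. Hence $a(\varepsilon)\le\kappa\|f-g\|_2$, with $f$ as in the proof of Theorem 1. This $f$ minimizes

$$\|u-g\|_2^2+\varepsilon\|u\|_{\mathcal G}^2=\langle u,(\mathcal C_{XX}+\varepsilon I)u\rangle_{\mathcal G}-2\langle u,\mu_{X^1}\rangle_{\mathcal G}+\|g\|_2^2$$

over $u\in\mathcal G$. Thus $\limsup_{\varepsilon\to0}\|f-g\|_2\le\inf_{u\in\mathcal G}\|u-g\|_2$, which is zero by ii.). $\square$

**Proof of Corollary 2.** By Theorem 1, the total error is $O_p((n\varepsilon_n)^{-1/2}+\varepsilon_n^{b/2})$. For the stated $\varepsilon_n$, both terms equal $n^{-b/(2+2b)}$. $\square$

## Appendix 2: pointwise positivity is not enough

Let $\mathcal X$ be a single point and $k\equiv l\equiv1$. Let $T$ and $C$ be independent exponential variables with rates $1$ and $3$, and take $m=n$. Then i.)–v.) hold, $G$ is positive everywhere, and $\widehat G$ is positive at every observation. With $\rho=1-n^{-1}\sum_iW_i$ and $\varepsilon_n\le1$,

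$$D_n=\frac1{1+\varepsilon_n}-\frac{1-\rho}{1-\rho+\varepsilon_n}\ge\frac{\varepsilon_n\rho}4 .$$

Let $\eta_r$ indicate that the exit with $r$ subjects at risk is a censoring. In this model $\Delta$ is independent of $T^*$, so the $\eta_r$ are independent Bernoulli$(3/4)$ variables. By Definition 2,

$$\rho=\frac{\eta_1}n\prod_{r=2}^n\Big(\frac r{r-1}\Big)^{\eta_r}.$$

The logarithm of the product has mean $\frac34\log n$ and variance less than $1$. By Chebyshev's inequality, $\rho\ge e^{-2}n^{-1/4}$ with probability at least $9/16$. For $\varepsilon_n=n^{-1/10}$, this event gives $n^{1/2}\varepsilon_nD_n\ge n^{1/20}/(4e^2)$. So $D_n$ is not $O_p(n^{-1/2}\varepsilon_n^{-1})$.
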